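# Sharp Bounds for the Closure of Rank Inequalities with a Small Right-Hand Side on Dense Random Graphs

Claude

*Autonomous unpublished manuscript*

Coniglio and Gualandi proposed bounding the stability number of a graph by optimizing over all rank inequalities with a right-hand side no larger than $\kappa$. On small random graphs, they found that $\kappa\le5$ improves substantially on the clique relaxation and often beats Lovász's theta function.

We determine how far this approach can go on the random graph $G(n,p)$ with $p$ fixed. We compute the bound up to a factor $1+o(1)$ for $\kappa$ up to $1-\varepsilon$ times the stability number, except in a window of width slightly larger than $\ln\ln\ln n$. For $p=1/2$, the bound is asymptotically the clique bound until $\kappa$ reaches $\frac{2}{\ln 2}(\ln\ln n-\sqrt{\ln\ln n})$, and both terms of this threshold are sharp. It overtakes the theta function only at $\kappa=\log_2n+O(1)$, about half the stability number. In the whole range we cover, adding *every* valid inequality with integer coefficients and a right-hand side no larger than $\kappa$ changes the bound only by a factor $1-o(1)$.

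*Key words*: Maximum Stable Set Problem; Rank Inequalities; Closures; Random Graphs; Entropy

## 1. Introduction

Consider a graph $G=(V,E)$ with $n$ vertices. We write $\alpha(G)$ for the largest size of a stable set of $G$, and $\mathrm{STAB}(G)$ for the convex hull of the characteristic vectors of its stable sets. Each $U\subseteq V$ gives a *rank inequality* (RI) $\sum_{v\in U}x_v\le\alpha(G[U])$, which is valid for $\mathrm{STAB}(G)$ (Chvátal 1975). The RIs with right-hand side (RHS) 1 are the clique inequalities.

Coniglio and Gualandi (2022) developed exact methods for optimizing over all RIs with an RHS no larger than $\kappa$. They tested them on, among other instances, Erdős–Rényi graphs with up to 100 vertices. With $\kappa\le5$, they obtained bounds well below the clique bound and comparable to the function $\vartheta(G)$ of Lovász (1979). Their results suggest two questions. How large must $\kappa$ be for these gains to persist as $n$ grows? Could much more be gained by keeping the RHS small while allowing coefficients other than 0 and 1?

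For $\kappa=1$, the asymptotic bound on $G(n,p)$ follows from the chromatic number theorem of Bollobás (1988). For RIs with a fixed $\kappa$, it can be deduced from work on generalized colorings (Scheinerman 1992, Bollobás and Thomason 2000). Bohman et al. (2026) give much finer estimates of the largest $K_r$-free vertex set of $G(n,1/2)$ for fixed $r$.

For a growing $\kappa$, the closest results count graphs without large cliques (Mousset et al. 2014, Balogh and Samotij 2020). Combined with a union bound, the latter shows that, for $p=1/2$, RIs yield no asymptotic gain while $\kappa$ is at most a small multiple of $\ln\ln n/\ln\ln\ln n$. These results do not locate the point where gains begin, and they concern only binary coefficients.

*Paper contributions* We answer both questions for fixed $p$. We give asymptotic formulas for the bound when $\kappa\le(1-\varepsilon)\alpha(G)$, outside one short window. They yield the thresholds for beating the clique bound and $\vartheta(G)$. In the same range, we show that RIs are asymptotically as strong as all valid integer inequalities with the same limit on the RHS. The main step is a bound on the sum of the coefficients of such an inequality, which combines a weighted Turán-type argument with an entropy argument. The latter adapts the vertex-conditioning idea of Kozma and Samotij (2023).

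*Paper outline* Section 2 states the results and the tools we use. Section 3 bounds the coefficients of valid inequalities with a small RHS. Section 4 constructs RIs that attain this bound. Section 5 treats larger right-hand sides. Section 6 concludes.

## 2. Closures with a Small Right-Hand Side

For an integer $\kappa\ge1$, let $z_\kappa$ be the maximum of $\sum_vx_v$ over all $x\ge0$ satisfying every RI with an RHS no larger than $\kappa$. Let $z^*_\kappa$ be the maximum when $x\ge0$ must satisfy every inequality $wx\le k$ that is valid for $\mathrm{STAB}(G)$ and has $w\in\mathbb Z^V$ and $k\in\{1,\dots,\kappa\}$. This second family includes lifted RIs and Chvátal–Gomory cuts of any rank, provided that their RHS is at most $\kappa$. Clearly,
$$\alpha(G)\le z^*_\kappa\le z_\kappa\le z_1 .$$
Replacing any coefficient of a valid inequality by zero preserves validity. Hence, only vectors $w\in\{0,\dots,k\}^V$ matter. We write $w(S)=\sum_{v\in S}w_v$.

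### 2.1. Main results

From now on, $G=G(n,p)$, where $p\in(0,1)$ is fixed, and $\kappa=\kappa(n)$. Let
$$q=1-p,\qquad a=\ln\frac1p,\qquad b=\ln\frac1q,\qquad \gamma=\frac{pa}{qb},$$
$$L=\ln\ln n,\qquad \Delta_k=L-\frac{bk}2 .$$
We write w.h.p. for "with probability tending to 1 as $n\to\infty$". Implicit constants may depend on $p$ and on the fixed parameters $\delta$ and $\varepsilon$, and $n$ is assumed to be large. Recall that $\alpha(G)=(2+o(1))\ln n/b$ w.h.p.

**THEOREM 1.** *If $\Delta_\kappa/\ln L\to+\infty$, then w.h.p. both $z_\kappa$ and $z^*_\kappa$ equal*
$$(1+o(1))\,\min\Big\{1,\frac{\Delta_\kappa^2}{\gamma L}\Big\}\,\frac{an}{2\ln n}.$$

**THEOREM 2.** *If $\Delta_\kappa/\ln L\to-\infty$ and $\kappa\le(2-\varepsilon)\ln n/b$ for a fixed $\varepsilon>0$, then w.h.p. both $z_\kappa$ and $z^*_\kappa$ equal*
$$(1+o(1))\,\mathrm e\,n\,q^{(\kappa+1)/2}(\ln n)^{-1/\kappa}.$$

**COROLLARY 1.** *Fix $\varepsilon\in(0,1)$. There is a constant $C=C(p)$ such that the following hold w.h.p.*

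*a) If $\kappa\le\frac2b(L-\sqrt{\gamma L})$, then $z^*_\kappa=(1-o(1))z_1$. If $\kappa\ge\frac2b(L-(1-\varepsilon)\sqrt{\gamma L})$, then $z_\kappa\le((1-\varepsilon)^2+o(1))z_1$.*

*b) If $\kappa\le\ln n/b-C$, then $z^*_\kappa>\vartheta(G)$. If $\kappa\ge\ln n/b+C$, then $z_\kappa<\vartheta(G)$.*

*Proof.* Both bounds are nonincreasing in $\kappa$, so it suffices to consider the extreme value of $\kappa$ in each statement. Part a) then follows from Theorem 1. For b), Theorem 2 gives both bounds the order $q^{t/2}\sqrt n$ when $\kappa=\ln n/b+t$ with $t$ bounded. On the other hand, $\vartheta(G)$ lies w.h.p. between two positive constant multiples of $\sqrt n$ (Juhász 1982). Q.E.D.

The two terms of the minimum in Theorem 1 come from two kinds of RIs. The first is supported on a union of $\kappa$ cliques and is implied by clique inequalities. The second is supported on a subgraph whose density is slightly larger than $p$.

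### 2.2. Tools

Let $G(B,r)$ be the random graph on $B$ in which each pair $e$ is an edge independently with probability $r_e$. We denote entropy by $H$ and relative entropy by $\mathrm{KL}$, both with natural logarithms. Let
$$D(r)=r\ln\frac rp+(1-r)\ln\frac{1-r}q,\qquad c(\tau)=D(1-q\,\mathrm e^{-\tau}).$$
The function $c$ increases continuously from $c(0)=0$ to $c(\infty)=a$, and
$$c(\tau)=\frac{q\tau^2}{2p}(1+O(\tau))\quad\text{as }\tau\to0. \tag{1}$$
By (1) and compactness, for every $\theta<1$ there is a constant $C_\theta$ such that
$$c(\tau)\le\theta a\quad\Longrightarrow\quad \tau\le\sqrt{2p\,c(\tau)/q}+C_\theta\,c(\tau). \tag{2}$$

We use Janson's inequality in the following form.

**LEMMA 1.** *Let $P(J)$ be the probability that $J$ is stable in $G(B,r)$. Let $\pi$ be a probability distribution on sets $K\subseteq B$ with $|K|\ge2$ and $P(K)>0$. For independent $K,K'\sim\pi$, let*
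$$\Xi=\mathbb E\big[\mathbf 1\{|K\cap K'|\ge2\}/P(K\cap K')\big].$$
*The probability that no set in the support of $\pi$ is stable is at most $\exp(-1/(2\Xi))$.*

This is the bound $\exp(-\mu^2/(2\bar\Delta))$ of Janson et al. (2000, Theorem 2.14), with each $K$ repeated a number of times proportional to $\pi(K)/P(K)$. Irrational proportions follow by continuity.

We also use the inequality of Harris (1960). Under a product measure, two increasing events are nonnegatively correlated, and an increasing event and a decreasing event are nonpositively correlated.

## 3. Bounding the Coefficients of a Valid Inequality

In this section and the next, we assume $\Delta_\kappa/\ln L\to+\infty$. For $1\le k\le\kappa$, let
$$R_k=\min\Big\{\frac ak,\ \frac{2q\Delta_k^2}{pk^2}\Big\}.$$
Uniformly in $k$, we have $k=O(L)$, $\Delta_k/\ln L\to\infty$, and $L^{-2}\le R_k\le a$. Moreover,
$$kR_k=a\min\Big\{1,\frac{\Delta_k^2}{\gamma L}\cdot\frac L{L-\Delta_k}\Big\}=(1+o(1))\,a\min\Big\{1,\frac{\Delta_k^2}{\gamma L}\Big\}, \tag{3}$$
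and $kR_k$ is nonincreasing in $k$. Our aim is the following.

**PROPOSITION 1.** *Fix $\delta\in(0,1)$. W.h.p., for every $k\le\kappa$, every inequality $wx\le k$ with $w\in\mathbb Z_+^V$ that is valid for $\mathrm{STAB}(G)$ satisfies*
$$w(V)\le\frac{2\ln n}{(1-\delta)R_k}.$$

Each level set $\{v:w_v\ge t\}$ has stability number at most $k/t$. Bounding these sets separately, however, can lose a factor of order $\ln k$. We treat them together through the cost
$$\Phi_r(S)=\sum_{\{u,v\}\subseteq S}\min\{w_u,w_v\}\,D(r_{uv}).$$

### 3.1. Graphs with independent edges

We first show that, if the cost is small, a stable set of weight larger than $k$ is very likely to exist.

**LEMMA 2.** *Fix $\delta\in(0,1)$, and let $k\le\kappa$ and $R=R_k$. Let $B$ be a set with weights $w_v\in\{1,\dots,k\}$ and $w(B)\ge L^{-21}\ln n$. If $\Phi_r(B)\le(1-\delta)R\,w(B)^2/2$, then $wx\le k$ is valid for $G(B,r)$ with probability at most $\exp(-w(B)^2/L^9)$.*

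*Proof.* Raising each $r_e<p$ to $p$ lowers the cost and can only increase the probability of validity. We may thus write $r_e=1-q\,\mathrm e^{-\tau_e}$ with $\tau_e\in[0,\infty]$. Let $c_e=c(\tau_e)$.

*Step 1: a subset with small degrees.* Choose $S\subseteq B$ maximizing $(1-\delta/2)R\,w(S)^2/2-\Phi_r(S)$. Comparing $S$ with $B$ gives $w(S)\ge\sqrt{\delta/2}\,w(B)$. Comparing it with $S\setminus\{u\}$ gives
$$\sum_{v\in S\setminus\{u\}}\min\{w_u,w_v\}\,c_{uv}\le(1-\delta/2)R\,w_u\,w(S)\qquad\forall u\in S. \tag{4}$$

*Step 2: a random set of weight larger than $k$.* Let
$$\theta=1-\frac\delta4,\qquad \ell=\Big\lfloor\frac{\delta\,w(S)}{4k(k+1)}\Big\rfloor.$$
Given $K\subseteq S$, call $v\in S\setminus K$ *blocked* if
$$\sum_{u\in K:\,w_u\ge w_v}c_{uv}>\begin{cases}\theta R\,k&\text{if }w_v\ge2,\\ \theta R\,w(K)&\text{if }w_v=1.\end{cases}$$
Start from $K=\emptyset$, with all vertices unused. While $w(K)\le k$, take the $\ell$ heaviest vertices of $S$ that are neither used nor blocked, mark them as used, and add one of them to $K$ uniformly at random.

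The procedure never lacks candidates. If $K=\emptyset$, nothing is blocked. If $0<w(K)\le k$, summing (4) over $u\in K$ shows that the blocked vertices have total weight at most
$$\frac{1-\delta/2}{\theta}\,w(S)\le\theta\,w(S).$$
Hence, at least $\delta w(S)/(4k)\ge(k+1)\ell$ vertices are not blocked, and at most $k\ell$ of them are used.

The final set satisfies $w(K)>k$ and $2\le|K|\le k+1$. A union bound over the steps at which the vertices of a fixed set $J$ could be chosen gives
$$\Pr[J\subseteq K]\le\big((k+1)/\ell\big)^{|J|}. \tag{5}$$

The vertices are chosen in nonincreasing order of weight. Indeed, suppose that $v$ is chosen after $u$ and $w_v>w_u$. Then $w_v\ge2$, and such a vertex stays blocked once it is blocked. So $v$ was neither blocked nor used when $u$ was chosen. It would have been marked as used at that step, a contradiction.

*Step 3: the probability that a subset of $K$ is stable.* Let $J=\{u_0,\dots,u_{j-1}\}\subseteq K$ be listed in order of choice, with $j\ge2$. Just before $u_{j-1}$ was chosen, the current set had weight at most $k$. So, just before $u_i$ was chosen, it had weight at most $k-(j-1-i)$. As $u_i$ was not blocked,
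$$\sum_{i'<i}c_{u_{i'}u_i}\le\theta R\,y_i\le\theta a,\qquad\text{where } y_i=\begin{cases}k-(j-1-i)&\text{if }w_{u_i}=1,\\ k&\text{otherwise.}\end{cases}$$
Let $\sigma=\sqrt{2p\theta R/q}$. By (2) and the Cauchy–Schwarz inequality,
$$\sum_{i'<i}\tau_{u_{i'}u_i}\le\sigma\sqrt{i\,y_i}+C_\theta a\le\sigma\,\frac{i+y_i}2+C_\theta a. \tag{6}$$

Suppose that $g$ of the vertices $u_1,\dots,u_{j-1}$ have weight at least 2. By the ordering, so do at least $g$ of $u_0,\dots,u_{j-2}$, whose total weight is at most $k$. Thus $g\le k+1-j$, and
$$\sum_{i=1}^{j-1}(i+y_i)\le(j-1)(k+1)+(j-1)(k+1-j).$$
Since $-\ln P(J)=b\binom j2+\sum_{e\subseteq J}\tau_e$, summing (6) yields
$$-\ln P(J)\le(j-1)\psi_j,\qquad \psi_j=\frac{bj+\sigma(k+1-j)}2+\frac{\sigma(k+1)}2+C_\theta a. \tag{7}$$

*Step 4: applying Lemma 1.* The definition of $R$ gives $\sigma=O(k^{-1/2})$ and $\sigma k/2\le\sqrt\theta\,\Delta_k$. In particular, either $\sigma\le b$ or $k=O(1)$. Therefore,
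$$\psi_j\le L-(1-\sqrt\theta)\Delta_k+O(1)\qquad\text{and}\qquad\psi_j=O(j+\sqrt k). \tag{8}$$
Let $N=\ell/(k+1)^2$. Then $N=\Omega(w(B)/L^4)$, so $\ln N\ge L-O(\ln L)$. We claim that, for $3\le j\le k+1$,
$$\psi_j+\frac{\psi_j}{j-2}\le\ln N-1 .$$
If $j\ge\sqrt k$, the second term is $O(1)$, and the claim follows from the first bound in (8) because $\Delta_k/\ln L\to\infty$. If $j<\sqrt k$, the left-hand side is $O(\sqrt L)$, and the claim holds again.

By (7), we obtain $1/P(J)\le(N/\mathrm e)^{j-2}$ for $j\ge3$. For $j=2$, (2) gives $1/P(J)=O(1)$. As $K$ has at most $(k+1)^j$ subsets of size $j$, (5) implies
$$\Xi\le O(N^{-2})+\sum_{j\ge3}N^{-j}(N/\mathrm e)^{j-2}=O(N^{-2})=O\big(L^8/w(B)^2\big).$$
If $wx\le k$ is valid, no possible value of $K$ is stable. Lemma 1 concludes the proof. Q.E.D.

### 3.2. Reduction to independent edges

The support of a valid inequality is chosen after $G$ is seen, so its edges are not independent. The next lemma shows that they become nearly independent on a small block, once the edges to a few other blocks are revealed. The pigeonhole argument on conditional entropies is that of Kozma and Samotij (2023, Section 3). We apply it to a whole block at once and keep track of every level set.

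**LEMMA 3.** *Let $Q\ge2$ be an integer and $T=Q^2$. Consider $m=Ts$ vertices with weights in $\{1,\dots,k\}$, split into blocks $B_1,\dots,B_T$ having the same multiset of weights. Let $S_t=\{v:w_v\ge t\}$. Let $X$ be a random graph on these vertices, with edge indicators $X_e$, whose law is invariant under weight-preserving permutations.*

*There are a block $B$ and a function $Y$ of $X$ such that, with $r_e=\Pr[X_e=1\mid Y]$,*
$$\mathbb E\,\mathrm{KL}\big((X[B]\mid Y)\,\|\,G(B,r)\big)\le s^2/Q, \tag{9}$$
$$\mathbb E\,\Phi_r(B)\le\frac1{(T-Q)^2}\Big(\sum_{t=1}^k\mathrm{KL}\big(X[S_t]\,\|\,G(S_t,p)\big)+\frac{km^2}Q\Big). \tag{10}$$

*Proof.* Let $A_j=B_1\cup\dots\cup B_j$. For a pair $e$ and $0\le j\le Q$, take a set $A$ disjoint from $e$ with the same multiset of weights as $A_j$, and let
$$h_e(j)=H\big(X_e\mid X_f:\ f\subseteq A\cup e,\ f\ne e\big).$$
By invariance, this depends only on $j$ and on the weights of the endpoints of $e$. It is nonincreasing in $j$.

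The sum of $h_e(j)$ over the pairs in a block is the same for all blocks and lies in $[0,s^2]$. Hence, for some $j<Q$, it drops by at most $s^2/Q$ from $j$ to $j+1$. Let $B=B_{j+1}$ and $Y=(X_f: f\subseteq A_{j+1},\ f\not\subseteq B)$.

For $e\subseteq B$, the set $A_{j+1}\setminus e$ can be extended by two vertices of $B_T$ to a set $A$ as in the definition of $h_e(j+1)$. Thus,
$$h_e(j+1)\le H\big(X_e\mid Y,\ (X_f)_{f\subseteq B,\,f\ne e}\big)\le H(X_e\mid Y)\le h_e(j). \tag{11}$$
The left-hand side of (9) equals $\sum_{e\subseteq B}H(X_e\mid Y)-H(X[B]\mid Y)$. By the chain rule and (11), it is at most $\sum_{e\subseteq B}(h_e(j)-h_e(j+1))\le s^2/Q$.

For (10), let $\chi_e=a\,\mathbb EX_e+b(1-\mathbb EX_e)$ and $\varphi_e=\chi_e-h_e(Q)$. As $\chi_e\ge H(X_e)$, we have $\varphi_e\ge0$. By (11), for $e\subseteq B$,
$$\mathbb E\,D(r_e)=\chi_e-H(X_e\mid Y)\le\varphi_e.$$
At most $m^2/Q$ pairs meet $A_Q$. Revealing them first gives
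$$H(X[S_t])\le\frac{m^2}Q+\sum_{e\subseteq S_t\setminus A_Q}h_e(Q).$$
Since $\mathrm{KL}(X[S_t]\,\|\,G(S_t,p))=\sum_{e\subseteq S_t}\chi_e-H(X[S_t])$, we deduce
$$\mathrm{KL}\big(X[S_t]\,\|\,G(S_t,p)\big)+\frac{m^2}Q\ \ge\sum_{e\subseteq S_t\setminus A_Q}\varphi_e\ \ge\ (T-Q)^2\sum_{e\subseteq S_t\cap B}\varphi_e .$$
The last step compares the numbers of pairs with given endpoint weights in the two sets. A pair $\{u,v\}$ lies in exactly $\min\{w_u,w_v\}$ level sets, so summing over $t$ proves (10). Q.E.D.

### 3.3. Proof of Proposition 1

Fix $k\le\kappa$. Let $R=R_k$, $W_0=2\ln n/((1-\delta)R)$, $Q=\lceil L^{10}\rceil$, and $T=Q^2$.

Suppose that a valid inequality $wx\le k$ has $w(V)>W_0$. Set coefficients to zero until their sum lies in $(W_0,W_0+k]$. Then set fewer than $T$ further coefficients of each positive value to zero, so that each positive value occurs a multiple of $T$ times. The resulting inequality is valid, and its coefficients sum to some $W\in[W_0-k^2T,\,W_0+k]$. In particular, $W=(1+o(1))W_0$.

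There are at most $(W_0+k+1)^k=\exp(O(L^2))$ possible multisets of positive coefficients. It therefore suffices to prove that each one occurs in a valid inequality with RHS $k$ with probability less than $\exp(-L^3)$.

Suppose that some multiset occurs with probability at least $\exp(-L^3)$. Write it as weights on $\{1,\dots,m\}$, where $m\le W$. Condition on its occurrence, and choose uniformly an injection of $\{1,\dots,m\}$ into $V$ that yields a valid inequality. Let $X$ be the graph this injection induces on $\{1,\dots,m\}$.

The law of $X$ is invariant under weight-preserving permutations, and $wx\le k$ is always valid for $X$. For every graph $F$ on a set $S\subseteq\{1,\dots,m\}$, a union bound over the images of $S$ gives
$$\Pr[X[S]=F]\le\exp(L^3)\,n^{|S|}\,\Pr[G(S,p)=F].$$
Hence, $\mathrm{KL}(X[S]\,\|\,G(S,p))\le|S|\ln n+L^3$.

Apply Lemma 3. The block $B$ has weight $w(B)=W/T\ge L^{-21}\ln n$. Since $\sum_t|S_t|=W$ and $k/Q=o(R)$, (10) gives
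$$\mathbb E\,\Phi_r(B)\le\frac{W\ln n+kL^3+kW^2/Q}{(T-Q)^2}=(1-\delta+o(1))\,\frac{R\,w(B)^2}2 .$$
By Markov's inequality, $\Phi_r(B)\le(1-\delta/2)R\,w(B)^2/2$ with probability at least $\delta/3$.

For each such value of $Y$, Lemma 2 applies with $\delta/2$ in place of $\delta$. The conditional law of $X[B]$ is thus supported on an event of probability at most $\exp(-w(B)^2/L^9)$ under $G(B,r)$. Its relative entropy with respect to $G(B,r)$ is therefore at least $w(B)^2/L^9$.

It follows that the left-hand side of (9) is at least $\delta w(B)^2/(3L^9)$. The right-hand side is at most $w(B)^2/L^{10}$, a contradiction. Q.E.D.

## 4. Rank Inequalities Attaining the Bound

We now show that RIs alone match Proposition 1. We construct a fractional cover of almost all of $V$ by sets with stability number at most $\kappa$, using the standard method of a change of measure and a truncated second moment.

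**PROPOSITION 2.** *W.h.p., $z_\kappa\le(1+o(1))\,\kappa R_\kappa\,n/(2\ln n)$.*

*Proof.* By passing to subsequences, we may treat the two cases in the definition of $R_\kappa$ separately. If $R_\kappa=a/\kappa$, the claim holds because $V$ can w.h.p. be partitioned into $(1+o(1))an/(2\ln n)$ cliques (Bollobás 1988).

Otherwise, $\Delta_\kappa=O(\sqrt L)$ and $\kappa=(2+o(1))L/b$. Fix $\delta\in(0,1)$ and let
$$\tau=\frac{2(1+\delta)\Delta_\kappa}\kappa,\qquad p'=1-q\,\mathrm e^{-\tau},\qquad m=\Big\lfloor\frac{2(1-\delta)\ln n}{c(\tau)}\Big\rfloor .$$
As $\tau\to0$, (1) gives $c(\tau)=((1+\delta)^2+o(1))R_\kappa$. In particular, $\ln m=L+O(\ln L)$.

For $J\subseteq V$, let $\Lambda_J$ be the probability of the graph $G[J]$ under $G(J,p')$ divided by its probability under $G(J,p)$. Call a set $U$ of size $m$ *good* if $\alpha(G[U])\le\kappa$ and
$$\Lambda_J\le n^{(1-\delta/2)(|J|-1)}\qquad\text{for all nonempty }J\subseteq U. \tag{12}$$

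Let $\beta$ be the probability that $U$ is good when its edges are drawn with probability $p'$. We claim that $\beta=1-o(1)$. First, the expected number of stable sets of size $\kappa+1$ is at most
$$\big(m\,\mathrm e^{-(b+\tau)\kappa/2}\big)^{\kappa+1}=\exp\big((\kappa+1)(-\delta\Delta_\kappa+O(\ln L))\big)=o(1).$$
Second, for $|J|=j\ge2$, $\ln\Lambda_J$ is a sum of $\binom j2$ independent variables, each with a range of length $O(\tau)$. Its mean is $\binom j2c(\tau)\le(1-\delta)(j-1)\ln n$. By Hoeffding's inequality, $J$ violates (12) with probability at most
$$\exp\big(-\Omega(\ln^2n/\tau^2)\big)=\exp(-\Omega(m\ln n)).$$
A union bound over the $2^m$ subsets proves the claim.

Return to edge probability $p$, and define
$$y_U=\frac{\Lambda_U\,\mathbf 1\{U\text{ is good}\}}{\beta\binom{n-1}{m-1}},\qquad Z_v=\sum_{U\ni v}y_U .$$
Then $\mathbb EZ_v=1$. Let $U,U'$ contain $v$, and let $J=U\cap U'$ have size $j$. If $j=1$, then $y_U$ and $y_{U'}$ are independent. In general, $\Lambda_U/\Lambda_J$ has mean 1 and is independent of $G[U']$, so (12) gives
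$$\mathbb E[y_Uy_{U'}]\le\beta^{-1}\,n^{(1-\delta/2)(j-1)}\binom{n-1}{m-1}^{-2}.$$
At most a fraction $(m^2/n)^{j-1}$ of the pairs $U,U'$ containing $v$ meet in $j$ vertices. Thus,
$$\operatorname{Var}Z_v\le\beta^{-1}\sum_{j\ge2}\big(m^2n^{-\delta/2}\big)^{j-1}=n^{-\delta/2+o(1)}.$$
Consequently, $\mathbb E\sum_v|1-Z_v|\le n^{1-\delta/4+o(1)}$, and this sum is $o(n/m)$ w.h.p.

Let $x$ be feasible for $z_\kappa$. Then $0\le x_v\le1$ for all $v$, and $\sum_{v\in U}x_v\le\kappa$ for every good $U$. Therefore,
$$\sum_vx_v\le\sum_vZ_vx_v+\sum_v|1-Z_v|\le\frac\kappa m\sum_vZ_v+\sum_v|1-Z_v|=(1+o(1))\frac{\kappa n}m .$$
The claim follows since $\delta$ is arbitrary. Q.E.D.

*Proof of Theorem 1.* Consider the vector with all entries equal to $(1-\delta)\kappa R_\kappa/(2\ln n)$. Since $\kappa R_\kappa\le kR_k$ for $k\le\kappa$, Proposition 1 shows that it is w.h.p. feasible for $z^*_\kappa$. As $\delta$ is arbitrary, Proposition 2 and (3) give the result. Q.E.D.

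## 5. Larger Right-Hand Sides

We now work under the assumptions of Theorem 2. Fix $\delta\in(0,1)$ and let
$$M_k=\frac k{\mathrm e}\,q^{-(k+1)/2}(\ln n)^{1/k},\qquad k_1=\Big\lceil\frac{2(L+5\ln L)}b\Big\rceil .$$
We have $k_1\le\kappa$. For $k\ge k_1$, the ratio $M_k/k$ is increasing and $M_k=\Theta(k\,\mathrm e^{bk/2})$. Theorem 2 states that both bounds equal $(1+o(1))\kappa n/M_\kappa$. As $\delta$ is arbitrary, it follows from Propositions 3 and 4 below.

### 5.1. The lower bound

**LEMMA 4.** *W.h.p., for all $k_1\le k\le\kappa$, every $U\subseteq V$ with $\alpha(G[U])\le k$ has $|U|\le(1+\delta)M_k$.*

*Proof.* Let $m=\lceil(1+\delta)M_k\rceil$. Apply Lemma 1 to $G(m,p)$, with $\pi$ uniform on the sets of size $k+1$. Then
$$\Xi\le\sum_{j=2}^{k+1}t_j,\qquad t_j=\binom{k+1}j^2\binom mj^{-1}q^{-\binom j2}.$$
The ratio of consecutive terms is
$$\frac{t_{j+1}}{t_j}=\frac{(k+1-j)^2\,\mathrm e^{bj}}{(j+1)(m-j)}=\exp\big(b(j-k/2)+O(\ln k)\big).$$
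So $t_j$ decreases for $j\le k/3$ and increases for $j\ge2k/3$. In between,
$$\ln t_j=-bj(k-j)/2+O(k\ln k)=-\Omega(k^2),$$
whereas $\ln t_2=-O(k)$. Hence, $\Xi\le k\max\{t_2,t_{k+1}\}$.

By the choice of $k_1$ and by Stirling's formula, respectively,
$$\frac1{kt_2}=\Omega\Big(\frac{m^2}{k^5}\Big)=\Omega(mL\ln n),\qquad \frac1{kt_{k+1}}\ge\frac{(1+\delta)^k}{k^{O(1)}}\,m\ln n .$$
Both quantities exceed $4m\ln n$, so $\Pr[\alpha(G(m,p))\le k]\le n^{-2m}$. A union bound over $k$ and over the at most $n^m$ sets of size $m$ concludes the proof. Q.E.D.

**PROPOSITION 3.** *W.h.p., $z^*_\kappa\ge\kappa n/((1+2\delta)M_\kappa)$.*

*Proof.* Let $k'=\max\{k_1,\lfloor\kappa/2\rfloor\}$. Then $M_{k'}=O(L^6\ln n+\kappa\,\mathrm e^{b\kappa/4})$, while
$$M_\kappa/\kappa\ge\mathrm e^{b\kappa/2-1}=\mathrm e^{-\Delta_\kappa-1}\ln n.$$
Since $\Delta_\kappa/\ln L\to-\infty$, we obtain $M_{k'}=o(M_\kappa/\kappa)$.

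Assume the conclusion of Lemma 4. Let $wx\le k$ be valid, with $k\le\kappa$ and $w\in\mathbb Z^V_+$, and let $S_t=\{v:w_v\ge t\}$. The set $S_1$ has stability number at most $k$. So $|S_1|/k$ is at most $(1+\delta)M_\kappa/\kappa$ if $k\ge k_1$, and at most $(1+\delta)M_{k'}$ otherwise.

Each of $S_2,\dots,S_k$ has stability number at most $k'$, and thus size at most $(1+\delta)M_{k'}$. Therefore,
$$\frac{w(V)}k=\frac1k\sum_{t=1}^k|S_t|\le(1+2\delta)\frac{M_\kappa}\kappa .$$
The vector with all entries equal to $\kappa/((1+2\delta)M_\kappa)$ is thus feasible for $z^*_\kappa$. Q.E.D.

### 5.2. The upper bound

We use a greedy partition, in the manner of the greedy coloring of Grimmett and McDiarmid (1975).

**PROPOSITION 4.** *W.h.p., $z_\kappa\le(1+o(1))\,\kappa n/((1-\delta)M_\kappa)$.*

*Proof.* Let $m=\lfloor(1-\delta)M_\kappa\rfloor$, $\eta=\varepsilon/4$, and $\ell=\lceil n^\eta\rceil$. We keep a pool of vertices, initially $V$, inside which no pair has been exposed. While the pool has size $N\ge\ell$, we run the following round.

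Take $\min\{m,\lfloor N/\ell\rfloor\}$ disjoint batches of $\ell$ vertices from the pool, and start with $U=\emptyset$. For each batch in turn, expose the pairs between its vertices and $U$, and add to $U$ the first vertex $u$ of the batch with $\alpha(G[U\cup\{u\}])\le\kappa$. If a batch has no such vertex, the round *fails* and stops. In either case, remove $U$ from the pool at the end of the round. Every exposed pair has an endpoint in $U$, so the remaining pool is still unexposed.

We bound the probability that a round fails, conditionally on the earlier rounds. Given the history before a batch and given that the batch supplies a vertex, the neighborhood of that vertex in $U$ follows the product measure conditioned on an increasing event. By Harris's inequality, the vertex is nonadjacent to $i$ prescribed vertices of $U$ with probability at most $q^i$.

Let $\nu$ be the number of stable sets of size $\kappa$ in $U$. Applying the last bound batch by batch shows that, at the end of the round,
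$$\mathbb E[q^\kappa\nu]\le\binom m\kappa q^{\binom{\kappa+1}2}\le(1-\delta)^\kappa\ln n=o(\ln n).$$
Thus, with probability $1-o(1)$, we have $q^\kappa\nu\le(\eta/4)\ln n$ throughout the round.

Whenever this inequality holds for the current $U$, Harris's inequality shows that a candidate is acceptable with probability at least $(1-q^\kappa)^\nu\ge n^{-\eta/2}$. The batch then has no acceptable vertex with probability at most $\exp(-n^{\eta/2})$. So each round fails with probability $o(1)$, uniformly.

At most $n/m$ successful rounds remove $m$ vertices. Any other successful round removes at least a fraction $1/(2\ell)$ of the pool, so there are $O(\ell\ln n)$ of them. This is $o(n/m)$, because $m\le n^{1-\varepsilon/2+o(1)}$. The expected number of failed rounds is $o(1)$ times the expected number of all rounds, and hence is also $o(n/m)$.

W.h.p., we have covered all but fewer than $\ell$ vertices by at most $(1+o(1))n/m$ sets with stability number at most $\kappa$. Summing their RIs and the inequalities $x_v\le1$ for the remaining vertices proves the claim. Q.E.D.

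The proofs also give the asymptotic optimal value of the separation problem of Coniglio and Gualandi (2022) with unit weights.

**COROLLARY 2.** *Under the assumptions of either Theorem 1 or Theorem 2, the largest $U\subseteq V$ with $\alpha(G[U])\le\kappa$ has size $(1+o(1))\,\kappa n/z_\kappa$ w.h.p.*

*Proof.* The upper bound follows from Proposition 1 or Lemma 4. For the lower bound under the assumptions of Theorem 1, take the union of the $\kappa$ largest cliques of the partition, or a good set, according to the case in Proposition 2. Under those of Theorem 2, take the largest set built in Proposition 4. Q.E.D.

## 6. Concluding Remarks

We have shown that, on $G(n,p)$ with $p$ fixed, the relative gain of RIs with a constant RHS over clique inequalities vanishes as $n$ grows. A constant-factor gain requires an RHS of order $\ln\ln n$, and beating $\vartheta(G)$ requires about half the stability number. Allowing arbitrary integer coefficients moves neither threshold, to the precision of Corollary 1.

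The feasible points in our lower bounds have all entries $o(1)$, so they also satisfy every odd-cycle and wheel inequality, whatever its RHS. Both theorems therefore remain true when those families are added.

Our results are asymptotic. Since $\ln\ln100<2$, they are compatible with the gains observed on small instances. We have not determined the asymptotic value of the bounds in the window $|\Delta_\kappa|=O(\ln L)$ or for $\kappa=(1-o(1))\alpha(G)$. The case where $p$ tends to zero also remains open.
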